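# On the existence of gaps between lagrangian and surrogate duals in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwan and Rardin showed that, when the unrelaxed constraints of an integer program define a finite set, an integrality condition on extreme points decides whether the surrogate dual is stronger than the lagrangian dual for some cost vector. We ask how far this theorem extends to bounded mixed 0–1 programs. If the binary variables form one multiple choice set, a linear condition at the extreme points still decides the question. If the unrelaxed constraints are just 0–1 restrictions and unit bounds, the question is complete for the class $\exists\mathbb R^{\rm NP}$, and so is both $\exists\mathbb R$-hard and $\Sigma_2^p$-hard. This holds even when the linear programming region is a simplex with one fractional vertex. We also construct such simplices, of size polynomial in $h$, for which the duals differ for some integer cost vectors, but only for vectors with an entry of at least $2^h-{\rm poly}(h)$ bits.

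*Key words:* Mixed Integer Programming, Surrogate Duality, Lagrangian Duality, Integrality Property, Existential Theory of the Reals.

## 1. Introduction

Consider the mixed 0–1 program

$$(P)\qquad \text{minimize } cx,\qquad \text{subject to } Ax\le b,\quad x=(\xi,w)\in S,$$

where $S\subseteq\{0,1\}^q\times\mathbb R^p$ is bounded and is defined by linear inequalities. We assume that $(P)$ is feasible. Write $\nu(\cdot)$ for an optimal value and $[\,\cdot\,]$ for a convex hull. The surrogate relaxation for $v\ge0$ and the surrogate dual have the values

$$\nu(P^v)=\min\{cx: x\in S,\ v(Ax-b)\le0\},\qquad \nu(D_S)=\sup_{v\ge0}\nu(P^v).$$

By Geoffrion [7], the lagrangian dual has the value

$$\nu(D_L)=\min\{cx:x\in R\},\qquad R=\{x\in[S]:Ax\le b\}.$$

Greenberg and Pierskalla [8] proved that $\nu(D_L)\le\nu(D_S)\le\nu(P)$. We call $c$ a *gap vector* if $\nu(D_L)<\nu(D_S)$. For a formulation without gap vectors, surrogate duality never improves the lagrangian bound.

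Karwan and Rardin [10, Theorem 2.3] identified these formulations when $S$ is finite. Applied to a linear description of $[S]$, their theorem says that a gap vector exists exactly when $R$ has an extreme point outside $S$. For $S=\{0,1\}^q$ the question is therefore in NP, and amounts to recognizing integer polytopes (compare [13]). Their framework allows continuous variables, but the proof of this theorem does not.

Later work on complexity treats a given cost vector. Boros [2] bounded the number of knapsack problems needed to solve $(D_S)$, and Dokka, Letchford and Mansoor [4] proved $(D_S)$ NP-hard. Ram and Karwan [14] showed that continuous variables can destroy the exactness of surrogate equations. Müller et al. [12] review the subject and treat nonlinear problems. The existence of a gap vector can also be read as a question about the knapsack and aggregation cuts of [1, 6]: does an inequality valid for some $(P^v)$ cut off part of $R$? We know of no earlier criterion or complexity classification for this question in the mixed case.

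Section 2 extends the theorem of Karwan and Rardin to problems with one multiple choice set. The remaining sections concern $S=\{0,1\}^q\times[0,1]^p$, a case of Example 1 in [10], for which $R$ is the ordinary linear programming region. Section 3 constructs problems whose gap vectors encode a prescribed nonlinear system, in the spirit of Mnëv's universality theorem [11]. Section 4 makes $R$ a simplex and derives an unconditional lower bound on the size of gap vectors. Section 5 determines the complexity of deciding whether one exists. In these constructions both $p$ and $q$ grow, and the signs of the entries of $A$ are unrestricted.

## 2. Criteria for a gap

Let $H_c=\{x:cx=\nu(D_L)\}$. Our starting point is a primal form of the test in [10, Theorem 3.3]. We include the standard separation argument because $S$ is not finite here.

**Lemma 2.1.** *The vector $c$ is a gap vector if and only if $R\cap[S\cap H_c]=\emptyset$.*

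**Proof.** Let $Z=\{x\in S:cx\le\nu(D_L)\}$, a compact set. We have $\nu(P^v)>\nu(D_L)$ exactly when $v(Ax-b)>0$ on $Z$. By separating $\{Ax-b:x\in[Z]\}$ from the nonpositive orthant, such a $v\ge0$ exists exactly when $R\cap[Z]=\emptyset$. Points of $R$ cost at least $\nu(D_L)$, so $R\cap[Z]=R\cap[S\cap H_c]$. ∎

**Corollary 2.2.** *Let $R=[\{\bar x,x^1,\dots,x^N\}]$ with all $x^j\in S$. Then $c$ is a gap vector if and only if $cx^j>c\bar x$ for all $j$ and $\bar x\notin[\{x\in S:cx=c\bar x\}]$.*

**Proof.** If some $x^j$ minimizes $c$ over $R$, it lies in $R\cap S\cap H_c$. Otherwise $R\cap H_c=\{\bar x\}$. Now apply Lemma 2.1. ∎

**Example.** Let $S=\{0,1\}\times[0,1]$, with relaxed constraints $w\ge\xi$ and $w\ge1-\xi$. The triangle $R$ has the fractional vertex $(\frac12,\frac12)$. Every line supporting $R$ there meets both segments of $S$, so there is no gap vector.

Thus the integrality criterion must be changed even for one binary and one continuous variable. The next theorem gives the correct criterion when exactly one binary variable equals 1. Unit vectors are denoted by $e_i$.

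**Theorem 2.3.** *Let $S=S_1\cup\dots\cup S_q$, where $S_i=\{e_i\}\times W_i$ and each $W_i$ is a nonempty polytope. There is no gap vector if and only if the following holds.*

(C) *For every extreme point $x=(\xi,w)$ of $R$ and every $i$ with $\xi_i>0$, there are $y\in S_i$ and $\varepsilon>0$ such that $x+\varepsilon(x-y)\in R$.*

**Proof.** Suppose (C) fails at $x$ and $i$. Let $T$ be the polyhedral cone generated by $R-x$. Then $S_i$ is disjoint from $x-T$. Strict separation gives a vector $c$ that is nonnegative on $T$ and satisfies $cy>cx$ for all $y\in S_i$. After a small perturbation these strict inequalities still hold and $x$ is the only minimizer over $R$. Since $H_c$ misses $S_i$ and $\xi_i>0$, we have $x\notin[S\cap H_c]$. Hence $c$ is a gap vector.

Now assume (C), and let $\hat R$ and $\hat S_i$ be the cones generated by $R$ and $S_i$. If $x\in\hat R$ has $\xi_i>0$, there is a nonzero $y\in\hat S_i$ with $x-y\in\hat R$. For extreme points of $R$ this is (C), and the general case follows by taking nonnegative combinations.

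For any $x\in\hat R$, the set $\{y\in\hat S_i:x-y\in\hat R\}$ is compact and contains 0. Choose a member $y$ with the largest $i$th coordinate. By the preceding paragraph, $x-y$ has $i$th coordinate zero. Repeating this step for $i=1,\dots,q$ gives

$$x=y^1+\dots+y^q,\qquad y^i\in\hat S_i,\qquad y^i+\dots+y^q\in\hat R\quad\text{for all } i.\tag{1}$$

Such a decomposition exists for every ordering of the indices.

Let $c$ be any cost vector and let $x$ minimize it over $R$. Subtracting $\nu(D_L)\sum_i\xi_i$ from the objective, we may assume that $cx=0$ and that $c$ is nonnegative on $\hat R$. The set

$$Z=\Big\{(cy^1,\dots,cy^q):y^i\in\hat S_i,\ \sum_iy^i=x\Big\}$$

is compact and convex. If $0\notin Z$, some linear function $\mu$ is negative on $Z$. As in the greedy algorithm, order the indices so that $\mu_1\le\dots\le\mu_q$, and take the decomposition (1). Then

$$\sum_i\mu_i\,cy^i=\mu_1cx+\sum_{i\ge2}(\mu_i-\mu_{i-1})\,c(y^i+\dots+y^q)\ge0,$$

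a contradiction. So $0\in Z$, which means $x\in[S\cap H_c]$. By Lemma 2.1, $c$ is not a gap vector. ∎

When $R$ is given by rational inequalities, testing (C) at a given $x$ and $i$ is a linear program. The existence of a gap vector is then in NP for these problems, as in the pure 0–1 case. We next show what can happen when the binary parts of $S$ are affinely dependent.

## 3. Problems with prescribed gap vectors

From now on $S=\{0,1\}^q\times[0,1]^p$. Let $h\ge2$, let $Q_1,\dots,Q_s$ be rational polynomials of degree at most two, and let $G$ be a graph on a subset of $\{1,\dots,h\}$. We shall encode the system

$$t\in(0,1)^h,\qquad Q_k(t)>0\quad(k=1,\dots,s),\tag{2}$$

$$\sum_{i\in I}t_i<1\quad\text{for every stable set } I \text{ of } G.\tag{3}$$

Products of variables will arise because an inequality valid for a mixed knapsack set may rescale different continuous variables by different factors. Dash, Günlük and Wolsey [3] studied that phenomenon for facets. We first put (2) in a suitable bilinear form.

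**Lemma 3.1.** *Let $l=2h+3$. One can compute in polynomial time a family $\mathcal M$ of rational $(h+1)\times l$ matrices with the following properties, where $u=(u_0,\dots,u_h)=(1,1+t_1,\dots,1+t_h)$.*

(i) *If $u>0$, $\sigma\ge0$ and $uM\sigma>0$ for all $M\in\mathcal M$, then $t$ solves (2).*

(ii) *If $t$ solves (2), there is a $\sigma$ with $0<\sigma_1\le\dots\le\sigma_l$ and $uM\sigma>0$ for all $M\in\mathcal M$.*

**Proof.** Include $t_i$ and $1-t_i$ among the $Q_k$, and write $Q_k(t)=\sum_{i,j}C^k_{ij}u_iu_j$. In the $l$ variables $\tau,y_0^\pm,\dots,y_h^\pm$ impose, for all $j$ and $k$,

$$u_0y_j^-<u_j\tau<u_0y_j^+,\qquad \sum_{C^k_{ij}>0}C^k_{ij}u_iy_j^-+\sum_{C^k_{ij}<0}C^k_{ij}u_iy_j^+>0 .$$

If $u>0$, a nonnegative solution has $\tau>0$ and $\tau Q_k(t)>0$. Conversely, if $t$ solves (2), then $\tau=1$ and $y_j^\pm=u_j\pm\eta$ give a solution for small $\eta>0$. Any two of these $l$ values have ratio less than 2. Both claims follow on taking $\sigma_j$ to be $2^j$ times the $j$th variable. ∎

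**The continuous variables.** Put $p=2(h+1)+l$. Divide the indices $0,\dots,p-1$ into three consecutive blocks: $B=\{0,\dots,h\}$, a block $Y$ of size $l$, and a copy $B'=\{i':i\in B\}$ of $B$. Index the columns of the matrices $M$ by $Y$. Define

$$g^j=\tfrac12\sum_{i\in B}e_i\quad(j\in B),\qquad g^j=\sum_{i<j}e_i+\tfrac12e_j\quad(j\notin B),$$

$$\bar w=\frac1p\sum_jg^j,\qquad w^\circ=\frac p{p-1}\,\bar w .$$

Since $|B|\ge3$, the coordinates of $\bar w$ lie in $[\frac1{2p},1-\frac3{2p}]$. Hence those of $w^\circ$ lie in $[\frac1{2p},1-\frac1{2p}]$. Also $w^\circ_0\ge\frac12$.

A *row* is a list $(f^0,\dots,f^{p-1})$ of points of $[0,1]^p$. We use rows of two kinds.

A *test row* has $f^j=g^j+\varepsilon\rho^j$. We take the following test rows, in which unspecified $\rho^j$ are zero and $M^\pm_{ij}=\max(\pm M_{ij},0)$.

- (T1) For each $i\notin B$, the row with $\rho^i=e_i$.
- (T2) For each $M\in\mathcal M$, the row with
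$$\rho^0=\Big(1+2\sum_{i,j}|M_{ij}|\Big)e_0,\qquad \rho^j=\sum_{i\in B}\big(M^+_{ij}e_{i'}-M^-_{ij}e_i\big)\quad(j\in Y).$$

A *guard row* is determined by vectors $r,r^1,\dots,r^{p-1}$ through

$$f^0=0,\qquad f^j=w^\circ+\varepsilon\Big(r^j+\frac{r-\sum_ir^i}{p-1}\Big)\quad(j\ge1).$$

Its members sum to $p\bar w+\varepsilon r$. We take the following guard rows, in which unspecified $r^j$ are zero.

- (G1) One row for each $r=2e_i-e_j$ (all $i,j$, including $i=j$), and one for each $r=e_i-e_{i'}$ ($i\in B$).
- (G2) One row with $r=e_0$ and $r^j=e_j-e_0$ for the vertices $j$ of $G$.

Let $\varepsilon$ be the largest number such that $\varepsilon\le1/(12p)$ and $\varepsilon\sum_j\|\rho^j\|_1\le\frac14$ in every test row. All the points then lie in $[0,1]^p$. For (T2), note that $g^j$ is 1 on $B$ and 0 on $B'$ when $j\in Y$. For guard rows, note that $\|f^j-w^\circ\|_\infty\le2\varepsilon$ when $j\ge1$.

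Number the rows $0,\dots,K$, with (G2) as row 0, and write $f^{kj}$ for member $j$ of row $k$.

**The binary variables.** Form a graph $G_0$ on $\{0,\dots,p-2\}$ from the edges of $G$ and one further edge inside $Y$. For $k\ge1$ let $G_k$ be the complete graph on $\{0,\dots,p-1\}$. Fix a default vertex and a default edge in each $G_k$.

There is one binary variable for each sequence $T=(T_0,\dots,T_K)$ of the following kind. Either every $T_k$ is a single vertex of $G_k$, or every $T_k$ is an edge of $G_k$. In both cases at most two of the $T_k$ differ from the defaults. Thus $q=O(K^2p^4)$. For a real $(K+1)\times p$ array $\lambda$ define

$$\xi(\lambda)_T=\sum_k\sum_{j\in T_k}\lambda_{kj}.$$

Let $\xi^{kj}\in\{0,1\}^q$ be the image of the unit array at $(k,j)$, and let $L$ be the affine hull of these points. Observe that $\xi^{0,p-1}=0$. The point $\bar\xi=\frac1p\sum_j\xi^{kj}$ has coordinates $1/p$ and $2/p$ and does not depend on $k$.

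**Lemma 3.2.** (i) *If the entries of $\lambda$ sum to 1, then $\xi(\lambda)=\bar\xi$ if and only if every row of $\lambda$ is constant.*

(ii) *The binary points of $L$ are the $\xi^{kj}$ with $k\ge1$ and the points $\xi^I=\sum_{j\in I}\xi^{0j}$ with $I$ stable in $G_0$.*

(iii) *Let $(X_{kj})$ be an array whose rows have equal sums, and let $\Lambda>0$. There is an affine function $X$ with $X(\xi^{kj})=X_{kj}$ for all $k,j$ and $|X(\xi)|>\Lambda$ for every binary $\xi\notin L$.*

**Proof.** (i) Constant rows clearly give $\bar\xi$. Conversely, let $\xi(\lambda)=\bar\xi$. Varying one vertex $T_k$ shows that row $k$ has a constant value $\theta_k$ on the vertices of $G_k$, and $\sum_k\theta_k=1/p$. Since all entries sum to 1, the remaining entry $\lambda_{0,p-1}$ equals $\theta_0$.

(ii) The listed points are binary, and they lie in $L$ because $0\in L$. Conversely, let $\xi(\lambda)$ be binary. If two rows of $\lambda$ were nonconstant on the vertices of their graphs, varying both vertices would give at least three values of $\xi(\lambda)_T$. So at most one row is nonconstant there. Adding constants with sum zero to the rows does not change $\xi(\lambda)$. We may therefore assume that all rows but one, say row $k$, vanish on their vertices. The vertex and edge coordinates now show that row $k$, on the vertices of $G_k$, is the incidence vector of a stable set. Thus $\xi(\lambda)$ is one of the listed points.

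(iii) By (i), the coefficients of any affine dependence among the $\xi^{kj}$ form an array with constant rows and total zero. The numbers $X_{kj}$ satisfy every such dependence, so they extend to an affine function. Add to it a large multiple of an affine function that vanishes on $L$ and at no binary point outside $L$. ∎

Put $x^{kj}=(\xi^{kj},f^{kj})\in S$ and $\bar x=(\bar\xi,\bar w)\notin S$. Let $R$ be the convex hull of these points, and let $Ax\le b$ be any rational description of $R$. The points are computable from (2)–(3) in polynomial time. Write cost vectors as $c=(\gamma,a)$, where $a$ holds the costs of the continuous variables.

**Theorem 3.3.** *For the problem just constructed:*

(i) *$\bar x$ is an extreme point of $R$.*

(ii) *Every gap vector has $a_0>0$, and $t_i=a_i/a_0-1$ $(i=1,\dots,h)$ solves (2)–(3).*

(iii) *Every solution of (2)–(3) arises from a gap vector in this way.*

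**Proof.** Associate with $c$ the affine function $X(\xi)=c\bar x-\gamma\xi$, so that $c(\xi,w)-c\bar x=aw-X(\xi)$. Cost vectors then correspond to pairs $(a,X)$ with $X(\bar\xi)=a\bar w$. Put $X_{kj}=X(\xi^{kj})$ and $H=\{(\xi,w):aw=X(\xi)\}$. Each row of $(X_{kj})$ sums to $p\,a\bar w$. By Corollary 2.2, $c$ is a gap vector exactly when

$$X_{kj}<af^{kj}\quad\text{for all } k,j,\tag{4}$$

$$\bar x\notin[S\cap H].\tag{5}$$

(i) Suppose that $a$ satisfies

$$a_0=1,\qquad 0<a_j<2a_i\ \text{ for all } i,j,\qquad a_{i'}<a_i\ \text{ for } i\in B.\tag{6}$$

For example, $a$ may be 1 on $B\cup Y$ and $\frac34$ on $B'$. Then $\kappa_k=\sum_jaf^{kj}-p\,a\bar w$ is positive for every row. In (T2) this is ensured by the choice of $\rho^0$. For small $\eta>0$ the numbers

$$X_{k0}=af^{k0}-\kappa_k+(p-1)\eta,\qquad X_{kj}=af^{kj}-\eta\quad(j\ge1)\tag{7}$$

satisfy (4) and have row sums $p\,a\bar w$. By Lemma 3.2(iii) they come from a cost vector, whose only minimizer over $R$ is $\bar x$.

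(ii) Let $c$ be a gap vector. Summing (4) over a guard row gives $ar>0$. The rows (G1) therefore show that $a_0>0$ and, after scaling, that (6) holds. Put $t_i=a_i-1$, so that $|t_i|<1$.

*The vector $t$ solves (2).* By (5), some linear function is larger at every point of $S\cap H$ than at $\bar x$. Let $d$ be its continuous part and put $\sigma_i=d_i/a_i$. Subtracting a multiple of $c$, we may assume $\min_i\sigma_i=0$. Let $i^*$ minimize $\sigma_i$ over $B$. Put $i(j)=i^*$ for $j\in B$ and $i(j)=j$ otherwise. Coordinate $i(j)$ of $g^j$ is always $\frac12$.

Fix a test row $k$ and let $\delta_j=X_{kj}-ag^j$. Then $\sum_j\delta_j=0$, and $\delta_j<\varepsilon a\rho^j$ by (4). The positive $\delta_j$ therefore sum to at most $\frac14\max_ia_i$. It follows that $|\delta_j|\le\frac14\max_ia_i<\frac12\min_ia_i$ for every $j$. Hence the $p$ points

$$\Big(\xi^{kj},\ g^j+\frac{\delta_j}{a_{i(j)}}\,e_{i(j)}\Big)$$

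belong to $S\cap H$. Averaging the separating inequality over them gives

$$0<\sum_j\sigma_{i(j)}\delta_j\le\varepsilon\sum_j\sigma_{i(j)}\,a\rho^j .$$

For the rows (T1) this says that $\sigma_i>0$ whenever $i\notin B$. Thus $\sigma_{i^*}=0$. For the rows (T2) it then says, using $a_{i'}<a_i$, that

$$0<\sum_{j\in Y}\sigma_j\,a\rho^j\le\sum_{i\in B}\sum_{j\in Y}a_iM_{ij}\sigma_j .$$

Lemma 3.1(i) now gives (2).

*The vector $t$ solves (3).* Suppose that $\sum_{j\in I}t_j\ge1$ for a stable set $I$ of $G$. The set $J=I\cup\{0\}$ is stable in $G_0$. The slacks $s_j=af^{0j}-X_{0j}$ are positive and sum to $\varepsilon$. Since $X$ is affine and $\xi^{0,p-1}=0$,

$$X(\xi^J)=X_{00}+\sum_{j\in I}(X_{0j}-X_{0,p-1})=\varepsilon\sum_{j\in I}t_j-\sum_{j\in J}s_j+|I|\,s_{p-1}\in[0,2p\varepsilon].$$

Moreover $|X_{0j}-aw^\circ|\le3\varepsilon$ for $j\ge1$, and $aw^\circ\ge\frac12$.

Consider the list consisting of $\xi^J$, the $\xi^{0j}$ with $j\notin J$, and $|I|$ further copies of $\xi^{0,p-1}=0$. It has $p$ members and mean $\bar\xi$. Since $\varepsilon\le1/(12p)$, each member $\xi$ satisfies $0\le X(\xi)\le(1+\frac1{2p})\,aw^\circ$. So the points

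$$\Big(\xi,\ \frac{X(\xi)}{aw^\circ}\,w^\circ\Big)$$

lie in $S\cap H$. Their mean is $\bar x$, because $X(\bar\xi)=a\bar w$ and $w^\circ$ is proportional to $\bar w$. This contradicts (5).

(iii) Let $t$ solve (2)–(3), and take $u$ and $(\sigma_j)_{j\in Y}$ from Lemma 3.1(ii). Extend $\sigma$ by 0 on $B$ and by its largest value on $B'$, so that it is nondecreasing. Put $a_i=u_i$ on $B$ and $a_j=1$ on $Y$. Take $a_{i'}$ smaller than $u_i$, and so close to it that (6) holds and $\sum_j\sigma_j\,a\rho^j>0$ in every test row.

Define $X$ by (7) and Lemma 3.2(iii), with $\Lambda=\sum_ia_i$. For small $\eta$ we have (4) and the following three properties.

- (a) Every test row has $\sum_j\sigma_j(X_{kj}-ag^j)>0$. As $\sigma_0=0$, this sum tends to $\varepsilon\sum_j\sigma_j\,a\rho^j$ when $\eta\to0$.
- (b) Every guard row has $X_{k0}<0$.
- (c) $X(\xi^J)<0$ for every stable set $J$ of $G_0$ containing 0. If $I$ is the set of vertices of $G$ in $J$, this value tends to $\varepsilon(\sum_{j\in I}t_j-1)$, which is negative by (3).

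Suppose that $\bar x$ is a convex combination of points of $S\cap H$. Each of these points has $0\le X(\xi)\le\Lambda$, so its binary part lies in $L$. Label it as in Lemma 3.2(ii).

For $k\ge1$ let $\lambda_{kj}$ be the total weight with label $\xi^{kj}$. For $j\le p-2$ let $\lambda_{0j}$ be the total weight with a label $\xi^J$ such that $j\in J$. Choose $\lambda_{0,p-1}$ to make all entries sum to 1. Then $\xi(\lambda)=\bar\xi$, so each row $k$ of $\lambda$ has a constant value $\theta_k$. By (b) and (c), $\theta_k=0$ for every guard row, including row 0. All the weight is therefore on test rows, and $p\sum_k\theta_k=1$.

Put $d_i=\sigma_ia_i$. For all $j$ and all $w\in[0,1]^p$,

$$dw-dg^j-\sigma_j(aw-ag^j)=\sum_ia_i(\sigma_i-\sigma_j)(w_i-g^j_i)\ge0,$$

because $g^j_i=1$ when $\sigma_i<\sigma_j$ and $g^j_i=0$ when $\sigma_i>\sigma_j$. Apply this to each point of the combination, with the index $j$ of its label. By (a),

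$$d\bar w\ge\sum_k\theta_k\sum_j\big(dg^j+\sigma_j(X_{kj}-ag^j)\big)>d\bar w .$$

This contradiction proves (5). ∎

The restriction to quadratic inequalities in (2) is inessential. By a *clause* we mean a finite disjunction of strict polynomial inequalities with rational coefficients.

**Lemma 3.4.** *The solution set in an open unit cube of finitely many clauses is a coordinate projection of the solution set of a system (2). For bounded degree, this system can be computed in polynomial time.*

**Proof.** Replace a clause "$F_1>0$ or … or $F_k>0$" by $\sum_i\theta_iF_i>0$, with new variables $\theta_i\in(0,1)$. Next, take a term of degree at least three and replace a factor $t_it_j$ in it by a new variable $z\in(0,1)$. Require $z<t_it_j$ if the coefficient of the term is positive, and $z>t_it_j$ if it is negative. The new inequalities imply the old one. Conversely, an old solution extends by taking $z$ close to $t_it_j$. Repeat until all terms have degree at most two. ∎

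**Corollary 3.5.** *Let $U\subseteq(0,1)^h$ be a finite union of sets, each defined by finitely many strict polynomial inequalities with rational coefficients. There is a rational problem with $S=\{0,1\}^q\times[0,1]^p$, and exactly one extreme point of $R$ outside $S$, such that*

$$U=\{(a_1/a_0-1,\dots,a_h/a_0-1):(\gamma,a)\text{ is a gap vector}\}.$$

**Proof.** Write the definition of $U$ as a conjunction of clauses. Apply Lemma 3.4, and then Theorem 3.3 with a graph having no vertices. ∎

For finite $S$, every cost vector uniquely minimized at a fractional vertex is a gap vector, apart from those on finitely many hyperplanes. Corollary 3.5 shows that with continuous variables the gap vectors at a single vertex need not have any piecewise linear description.

## 4. The size of gap vectors

The polytope of Section 3 has few vertices but may have many facets. Additional continuous variables remove this difficulty.

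List the points $x^{kj}$ as $x^1,\dots,x^N$. By Theorem 3.3(i), linear programming finds in polynomial time a rational $c^\circ$ with $c^\circ(x^j-\bar x)\ge1$ for all $j$. Put $\delta=1/(2\|c^\circ\|_1)$, which is at most $\frac12$. Let $\bar z\in\mathbb R^N$ have all coordinates $\frac12$, and define

$$S'=S\times[0,1]^N,\qquad R'=\big[\{(\bar x,\bar z)\}\cup\{(x^j,\bar z+\delta e_j):j=1,\dots,N\}\big].$$

The set $R'$ is a simplex, so inequalities describing it can be computed in polynomial time. Exactly one of its vertices is outside $S'$.

**Lemma 4.1.** *If $c$ is a gap vector for $R$, then $(c,0)$ is one for $R'$. If $(c,d)$ is a gap vector for $R'$, then $c'=c+\delta\|d\|_\infty c^\circ$ is one for $R$.*

**Proof.** The first claim is immediate from Corollary 2.2. For the second, that corollary gives $c(x^j-\bar x)+\delta d_j>0$, and hence $c'(x^j-\bar x)>0$.

Suppose that $\bar x$ is a convex combination of points $y^i\in S$ with $c'y^i=c'\bar x$. Then

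$$|c(y^i-\bar x)|=\delta\|d\|_\infty|c^\circ(y^i-\bar x)|\le\tfrac12\|d\|_\infty .$$

Choose $j$ with $|d_j|=\|d\|_\infty$ and put $z^i=\bar z-\big(c(y^i-\bar x)/d_j\big)e_j$. If $d=0$, put $z^i=\bar z$ instead. The points $(y^i,z^i)$ lie in $S'$ and have the same cost as $(\bar x,\bar z)$. With the same weights they average to $(\bar x,\bar z)$, contrary to Corollary 2.2. ∎

**Theorem 4.2.** *For every $h\ge2$ there is a rational problem of size polynomial in $h$, with $S$ of the form $\{0,1\}^q\times[0,1]^p$ and $R$ a simplex having one vertex outside $S$, such that:*

(i) *Integer gap vectors exist, and each of them has $\|c\|_\infty\ge2^{2^h-{\rm poly}(h)}$.*

(ii) *Every real cost vector satisfies $\nu(D_S)-\nu(D_L)\le2^{-2^h+{\rm poly}(h)}\|c\|_\infty$.*

**Proof.** Take for (2) the familiar repeated squaring system $t_1<\frac14$, $t_{i+1}<t_i^2$, and let $G$ have no vertices. The system is solvable, and every solution has $0<t_h<2^{-2^h}$. Use the corresponding simplex $R'$, and let $n$ be its number of variables. It has gap vectors by Theorem 3.3 and Lemma 4.1.

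Let $D\le2^{{\rm poly}(h)}$ be a common denominator of the entries of $\delta c^\circ$. If $C$ is an integer gap vector for $R'$, Lemma 4.1 gives a gap vector $c'=(\gamma,a)$ for $R$ with $Dc'$ integral and $\|c'\|_\infty\le2\|C\|_\infty$. By Theorem 3.3(ii), $a_h>a_0>0$ and

$$\frac1{2D\|C\|_\infty}\le\frac{a_h-a_0}{a_0}<2^{-2^h}.$$

Thus $\|C\|_\infty>2^{2^h}/(2D)$.

Now let $C$ be a real gap vector with $\|C\|_\infty=1$, and let $\Delta=\nu(D_S)-\nu(D_L)$. All variables lie in $[0,1]$, so $\Delta\le n$, and a change of costs changes each dual value by at most its $\ell_1$ norm. Rounding $(2n/\Delta)C$ to a nearest integer vector therefore leaves a difference of at least $n$ between the duals. We obtain an integer gap vector of norm at most $3n/\Delta$. This completes (i) and gives $\Delta<6nD\,2^{-2^h}$, which proves (ii). ∎

On these problems the two duals agree for every integer cost vector of polynomial length, once $h$ is large, although they do not agree for all cost vectors.

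## 5. The complexity of detecting a gap

Recall that $\exists\mathbb R$ consists of the languages reducible in polynomial time to the existential theory of the reals. We write $\exists\mathbb R^{\rm NP}$ for the class of languages of the form

$$\{\omega:\ (\omega,\beta)\in\mathcal L_1\text{ and }(\omega,\beta)\notin\mathcal L_2\text{ for some }\beta\in\{0,1\}^{{\rm poly}(|\omega|)}\},\tag{8}$$

where $\mathcal L_1\in\exists\mathbb R$ and $\mathcal L_2\in{\rm NP}$. The notation reflects that $\beta$ can record the answers of an NP oracle, but only definition (8) will be used. Making one of the two conditions vacuous shows that the class contains both $\exists\mathbb R$ and $\Sigma_2^p$.

We need one result of Schaefer and Štefankovič [15, Proposition 2.6]: it is $\exists\mathbb R$-complete to decide whether a multivariate integer polynomial of degree at most 9 takes a positive value.

**Theorem 5.1.** *Given rational $A,b$ and $S=\{0,1\}^q\times[0,1]^p$, deciding whether $(P)$ is feasible and has a gap vector is complete for $\exists\mathbb R^{\rm NP}$. Hardness holds for feasible problems in which $R$ is a simplex with exactly one vertex outside $S$.*

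**Proof.** *Hardness.* Fix a language (8) and an input $\omega$. By Theorem 3.3 and Lemmas 3.4 and 4.1, it suffices to construct clauses of bounded degree on an open unit cube, and a graph $G$, such that the clauses and (3) have a common solution exactly when $\omega$ is in the language.

Represent each bit by a variable $t$ subject to the clause "$t>\frac12$ or $t<\frac12$", reading the two cases as true and false. Boolean clauses then become clauses in our sense.

First we express $(\omega,\beta)\in\mathcal L_1$. By [15], this holds exactly when a certain integer polynomial $F_\beta$ of degree at most 9, computable in polynomial time, is somewhere positive. We may restrict its variables to $(0,1)$ by substituting $(t_i-t_i')/t_0$ for the $i$th variable and multiplying by $t_0^9$.

The number of variables and the lengths of the coefficients have polynomial bounds independent of $\beta$. Expanding the coefficients in binary, we can write a positive multiple of $F_\beta$ as $\sum_\mu\pi_\mu m_\mu(t)$. Here the $m_\mu$ form a polynomially long list, independent of $\beta$, of monomials with coefficients of absolute value at most $\frac14$. The $\pi_\mu$ are bits computed from $\beta$ by a polynomial size circuit. Encode this circuit by Boolean clauses. With new variables $z_\mu$, impose

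$$\pi_\mu\text{ is true or } z_\mu<\tfrac12,\qquad \pi_\mu\text{ is false or } z_\mu-\tfrac12<m_\mu(t),\qquad \sum_\mu(z_\mu-\tfrac12)>0 .$$

For given $\beta$ these clauses are solvable exactly when $F_\beta$ is somewhere positive.

Next we express $(\omega,\beta)\notin\mathcal L_2$. Take a Boolean formula $\varphi(\beta,y)$ in conjunctive normal form, with $k\ge2$ clauses, that is satisfiable in $y$ exactly when $(\omega,\beta)\in\mathcal L_2$. Following Karp [9], let $G$ have a vertex for each occurrence of a literal. Join two occurrences if they are complementary or lie in the same clause. Give each vertex $i$ a new variable $t_i$.

Call a vertex *available* if it is a literal in $y$, or a true literal in $\beta$. Require $t_i>1/k$ whenever $i$ is available, which takes one clause per vertex. The formula is satisfiable exactly when some stable set contains $k$ available vertices, and in that case (3) fails. Otherwise (3) holds if we take $t_i$ slightly above $1/k$ at available vertices and slightly above 0 at the others. This completes the reduction.

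*Membership.* Feasibility of $(P)$ is an existential condition and can be included in $\mathcal L_1$. A gap vector exists exactly when there are $c$, $v\ge0$ and $x^*\in R$ such that no $x\in S$ satisfies both $v(Ax-b)\le0$ and $cx\le cx^*$. For $\theta\in[0,1]$ put

$$\phi_\theta(\xi)=\min_{w\in[0,1]^p}\big\{\theta\,v(Ax-b)+(1-\theta)(cx-cx^*)\big\},\qquad x=(\xi,w).$$

By separation in the plane, the two inequalities have no solution with binary part $\xi$ exactly when $\phi_\theta(\xi)>0$ for some $\theta$. This function is affine in $\xi$ and piecewise linear in $\theta$. Its breakpoints occur where the coefficient of some $w_j$ changes sign, so they do not depend on $\xi$. The condition is therefore that there exist $\theta_1,\dots,\theta_{p+2}\in[0,1]$ with

$$\max_i\phi_{\theta_i}(\xi)>0\qquad\text{for all }\xi\in\{0,1\}^q.\tag{9}$$

It remains to remove the real coefficients from (9). We use a sign-preserving decomposition, an idea familiar from Frank and Tardos [5]. Consider the affine functions that are nonnegative at the binary points where $\phi_{\theta_i}\ge0$ and nonpositive at those where $\phi_{\theta_i}\le0$. They form a pointed cone defined by inequalities with coefficients $0,\pm1$. Its extreme rays have integer generators of polynomial size. By Carathéodory's theorem, $\phi_{\theta_i}$ is a combination, with positive weights, of at most $q+1$ such generators $\ell_{ij}$.

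Let $\beta$ list the $\ell_{ij}$, and require two things:

1. There exist $c$, $v\ge0$, $x^*\in R$ and $\theta_i\in[0,1]$ such that each $\phi_{\theta_i}$ is a combination of its $\ell_{ij}$ with positive weights.
2. At every binary point some $\ell_{ij}$ is positive, and no two $\ell_{ij}$ with the same $i$ have strictly opposite signs.

The first requirement is in $\exists\mathbb R$ and the second is in coNP. Together they imply (9), and we have just seen that they can be met whenever a gap vector exists. The problem thus has the form (8). ∎

For $S=\{0,1\}^q$, the theorem of Karwan and Rardin replaces a search over real costs and multipliers, followed by a check of all binary points, with the inspection of one extreme point. Theorem 2.3 retains a simplification of this kind for one multiple choice set. By Theorem 5.1, a criterion with polynomially checkable certificates for $S=\{0,1\}^q\times[0,1]^p$ would imply both ${\rm NP}={\rm coNP}$ and ${\rm NP}=\exists\mathbb R$.
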